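# The Exponential Cost of Safe Resilient Leader-Follower Consensus at Reduced Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usevitch and Panagou showed that $N$ followers on a strongly $(2F+1)$-robust digraph can exactly track a time-varying reference, despite an $F$-local set of adversaries, if they communicate $\eta>N$ times per state update. We study $\eta\le N$ for arbitrary deterministic protocols without signatures, when the leaders learn the reference one update ahead. Call a protocol safe if normal followers stay in the convex hull of their initial states and the reference values so far. We construct digraphs on which every safe protocol can be forced to miss $2^{\lfloor N/(\eta+2F)\rfloor}-1$ consecutive updates of a ramp. For fixed $\epsilon>0$ and $\eta\ge1+(1+\epsilon)N/(F+1)$, this exponent is optimal up to a constant factor and an additive $O(\log N)$. Without safety, polynomially many misses suffice in the same range. The upper bounds assume a known digraph and allow exponentially long messages.

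## I. Introduction

Resilient consensus algorithms are usually asked for two guarantees. The normal agents should converge, and adversaries should never pull them outside the convex hull of legitimate values [1]. The second guarantee is called *safety*.

In leader-follower consensus the legitimate values include a moving reference, and each new value must cross the network before it is due. The Multi-Source Resilient Propagation Algorithm (MS-RPA) of Usevitch and Panagou [2] achieves this on strongly $(2F+1)$-robust digraphs when the number $\eta$ of communication steps per update exceeds the number $N$ of followers. It treats every update as a new broadcast. Since the adversaries are the same at every update, one might hope that a much smaller $\eta$ suffices after a short period spent exposing them. We show that a safe protocol may need exponentially long for this.

The closest work concerns either a single broadcast or approximate tracking. Level orderings give conditions for the Certified Propagation Algorithm [3], [4] and bound its latency for one message [5]. Static references are treated in [6], [7]. For moving references, [8] and [9] obtain ultimately bounded errors, and [9] gives a necessary and sufficient graph condition for its multi-hop algorithms. Evidence of misbehavior is carried between instances in dispute control [10] and amortized broadcast [11], with the aim of saving bits. In learning theory, it is known that a learner that may abstain but never err can need exponentially more trials than one that may guess [12]. We know of no earlier result relating the communication rate to the number of updates missed in resilient tracking.

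For the model of Section III, our contributions are the following:

- We prove the lower bound stated in the abstract. The same construction shows that $\eta>N$ is necessary, in the worst case, for *any* protocol to have the nonincreasing error required in [2].
- We give a safe protocol for known digraphs that misses finitely many updates whenever $\eta>\lceil N/(F+1)\rceil$. Away from this threshold it matches the order of the exponent in the lower bound, up to $O(\log N)$. If $F=o(\eta)$, $N=o(\eta F)$ and $\eta=o(N/\log N)$, the optimal worst-case number of misses is $2^{(1+o(1))N/\eta}$.
- We show that above the same threshold, on a known digraph, a protocol that need not be safe misses at most $N^2\log_2(F+1)$ updates.

Section II fixes notation and Section III states the problem. Section IV contains the results, Section V evaluates them in examples, and Section VI concludes.

## II. Notation and Preliminaries

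Let $\mathcal D=(\mathcal V,\mathcal E)$ be a finite digraph, and let $\mathcal V_i$ be the set of in-neighbors of agent $i$. The length $|\pi|$ of a path $\pi$ is its number of edges, possibly zero. A path *avoids* a set if none of its vertices, including its endpoints, lies in that set. We write $\pi\alpha$ for the concatenation of two paths, and $\pi u$ for $\pi$ extended by an edge to $u$.

### A. Resilient Consensus Preliminaries

The agents are partitioned into leaders $\mathcal L$ and followers $S_f$, with $N=|S_f|\ge1$. Throughout, $F\ge1$ is an integer.

**Definition 1 ([1]).** A set $B\subset\mathcal V$ is *$F$-local* if $|B\cap\mathcal V_i|\le F$ for every $i\notin B$.

**Definition 2 ([13]).** $\mathcal D$ is *strongly $r$-robust with respect to $\mathcal L$* if every nonempty $C\subseteq S_f$ has a member with at least $r$ in-neighbors outside $C$.

We call $\mathcal D$ *admissible* if it is strongly $(2F+1)$-robust with respect to $\mathcal L$.

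## III. Problem Formulation

We use the timing of [2], with initial time $0$. States change only at the times $\tau\eta$, $\tau\ge1$, where $\eta\ge1$ is the *communication rate*. The reference is an arbitrary sequence $f:\mathbb Z_+\to\mathbb R$. A normal leader starts at $f(0)$, learns $f(\tau)$ at time $(\tau-1)\eta$, and moves there at time $\tau\eta$. This is the look-ahead that MS-RPA uses. Some limit is essential, since leaders who knew the whole future could send it in advance.

A message sent at time $t$ is available at time $t+1$. Its recipient knows which in-neighbor sent it, and there are no signatures. A follower chooses $x_i(\tau\eta)\in\mathbb R$ from the information it has at time $\tau\eta-1$. Inputs are unbounded except in Remark 2.

A *protocol* specifies these choices and all messages as deterministic functions of each agent's history. It may depend on $\mathcal D$, $\mathcal L$, $F$ and $\eta$. In an *execution*, a fixed but unknown $F$-local set $\mathcal A$ of leaders and followers behaves arbitrarily. The other agents are *normal* and obey the protocol. Put
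$$e(\tau)=\max_{i\in S_f\setminus\mathcal A}|x_i(\tau\eta)-f(\tau)|.$$
Update $\tau\ge1$ is *missed* if $e(\tau)>0$. Exact tracking from some finite time onward means that finitely many updates are missed.

**Definition 3.** A protocol is *safe* if, in every execution, the state $x_i(\tau\eta)$ of each normal follower lies in the convex hull of $f(0),\dots,f(\tau)$ and the initial states of the normal followers.

**Problem 1.** Determine the least $\mu=\mu(N,F,\eta)\in\mathbb Z_+\cup\{\infty\}$ such that every admissible digraph with $N$ followers has a safe protocol missing at most $\mu$ updates in every execution.

By [2, Theorem 1], $\mu=0$ for $\eta>N$.

## IV. Main Results

We begin with the lower bound. Its proof uses the covering technique of Fischer, Lynch and Merritt [14].

**Theorem 1.** *Let $k,\eta\ge1$ and $N\ge k(\eta-1)+2F(k-1)+1$. There is an admissible digraph with $N$ followers and $2F+1$ leaders on which the following hold for every $\delta>0$, with all initial states zero.*

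1. *Every safe protocol has an execution with $f(\tau)=\delta\tau$ in which $e(\tau)\ge\delta$ for $\tau=1,\dots,2^k-1$.*
2. *Every protocol has an execution with $e(1)>e(0)=0$.*

*Proof.* For $1\le j\le k$, take two groups $X_j^0,X_j^1$ of $F$ agents each, with union $X_j$, and a *wire* $W_j=\{w_{j,1},\dots,w_{j,\eta-1}\}$. Take two further agents $\ell$ and $v$, and write $w_{j,0}=\ell$ and $X_{k+1}=\{v\}$. The leaders are $X_1\cup\{\ell\}$ and have no in-neighbors. The followers are connected as follows.

- For $p\ge1$, the in-neighbors of $w_{j,p}$ are $X_j\cup\{w_{j,p-1}\}$.
- The in-neighbors of each agent of $X_{j+1}$ are $X_j\cup\{w_{j,\eta-1}\}$.

This uses $k(\eta-1)+2F(k-1)+1$ followers. Any remaining followers listen to all the leaders, have no out-neighbors, and play no further role. The digraph is acyclic and every follower has in-degree $2F+1$. The topologically first member of any set of followers therefore has $2F+1$ in-neighbors outside the set, so the digraph is admissible.

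*An unfolded network.* Define a network $\mathcal U$ with one copy of $\ell$, one copy of $v$, and a copy of the block $X_j\cup W_j$ for every tag $z\in\{0,1\}^{k-j}$. Edges inside a block, and edges from $\ell$, are as in $\mathcal D$. For $j<k$, the copy of $X_{j+1}^b$ tagged $z$ takes its other incoming edges from the copy of block $j$ tagged $bz$. Agent $v$ takes them from the only copy of block $k$.

Every copy runs the program of its original, but copies of leaders may be given different references. Every path from $\ell$ to $v$ traverses a whole wire, and so has length at least $\eta$.

For $z\in\{0,1\}^k$, let *group $z$* be the copy of $X_1^{z_1}$ tagged $z_2\cdots z_k$. We claim that if $\ell$ and group $z$ receive the same reference $g$, then the history of $v$ in $\mathcal U$ is its history in an execution on $\mathcal D$ with reference $g$.

To see this, let $\mathcal A=\bigcup_{j\le k}X_j^{1-z_j}$, which is $F$-local. For each $j$, select the copy of block $j$ tagged $z_{j+1}\cdots z_k$, and select $\ell$ and $v$. Let each agent of $\mathcal A$ send what its selected copy sends. The selected copy of a normal agent listens only to selected copies, and those of the normal leaders receive $g$. By induction on time, each normal agent has the history of its selected copy. This proves the claim.

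*The references.* Number the groups $1,\dots,2^k$. Give group $a<2^k$ the reference $g_a(\tau)=\delta\min(\tau,a-1)$, and give the last group $g_{2^k}(\tau)=\delta\tau$. Keep these assignments fixed. Let $E_a$ be the execution on $\mathcal D$ that the claim provides when $\ell$ receives $g_a$.

Fix $a<2^k$. The runs of $\mathcal U$ behind $E_a$ and $E_{2^k}$ have the same inputs, except at $\ell$ from time $(a-1)\eta$ onward. This difference cannot reach $v$ before time $a\eta$. Hence $x_v(a\eta)$ is the same in both executions.

Safety in $E_a$ gives $x_v(a\eta)\le\delta(a-1)$, so $e(a)\ge\delta$ in $E_{2^k}$. This proves 1). For 2), the common value $x_v(\eta)$ cannot equal both $g_1(1)=0$ and $g_{2^k}(1)=\delta$. ∎

For $k=1$ the hypothesis is just $\eta\le N$. Thus no protocol attains the nonincreasing error of [2] on all admissible digraphs at a lower rate.

To show that the exponent in Theorem 1 is the right one, fix any admissible digraph. Give the leaders distinct nonpositive numbers. Applying Definition 2 repeatedly, as in the level orderings of [4], number the followers $1,\dots,N$ so that each has at least $2F+1$ smaller in-neighbors.

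The $2F+1$ smallest in-neighbors of a follower are its *parents*. Leaders have none. From now on, paths use only edges from parents to their children. A *route* is a path starting at a leader, and has length at most $N$.

For $1\le s\le F+1$, let $P_s(u)$ consist of the parents of $u$ other than the $s-1$ largest. Call an edge $(w,u)$ *$s$-fast* if $w\in P_s(u)$. Let $d_s$ be the largest number of $s$-fast edges on a route, and put
$$m_s=F+2-s,\qquad \kappa_s=\frac{|P_s(u)|}{m_s}=1+\frac F{m_s}.$$
The *random $s$-fast route* to $v$ is drawn backward from $v$, moving from each follower $u$ to a uniformly random member of $P_s(u)$.

**Lemma 1.** *We have $d_s\le\lceil N/s\rceil$. If $B,B'$ are $F$-local and $v\notin B\cup B'$, then some route to $v$ avoids $B\cup B'$, and the random $s$-fast route to $v$ avoids $B$ with probability at least $\kappa_s^{-d_s}$.*

*Proof.* Numbers increase along a route, and by at least $s$ along an $s$-fast edge. The followers entered by such edges are thus at least $s$ apart in $\{1,\dots,N\}$, which bounds $d_s$.

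A follower outside $B\cup B'$ has a parent outside $B\cup B'$, which gives the required route. A follower $u\notin B$ has at least $m_s$ members of $P_s(u)$ outside $B$. Each of the at most $d_s$ random steps therefore stays outside $B$ with conditional probability at least $1/\kappa_s$. ∎

Assume now that $\eta\le N$, and put $q=\lfloor N/\eta\rfloor\ge1$.

---

**Algorithm 1: Propagation with elimination**

*Relaying, for each $\tau\ge1$:*

1. At time $(\tau-1)\eta$, each leader $l$ sets $y_\tau(l)=f(\tau)$ and sends it.
2. For each route $\pi$ ending at a parent of follower $u$, at time $(\tau-1)\eta+|\pi|+1$ agent $u$ sets $y_\tau(\pi u)$ to the value just reported by that parent for $(\tau,\pi)$, and sends it on. A missing or malformed report counts as $0$. We say that the route *carries* this value for $\tau$.

*Decision of follower $v$ at time $\tau\eta-1$:*

3. Call an $F$-local set $B\not\ni v$ a *candidate* if, for all $1\le\sigma\le\tau-q$:
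   - (C1) all routes to $v$ that avoid $B$ carry the same value for $\sigma$;
   - (C2) $y_\sigma(\pi\alpha)=y_\sigma(\pi\alpha')$ whenever $\pi$ is a route to an agent $u$ and $\alpha,\alpha'$ are paths from $u$ to $v$ that avoid $B$.
4. A candidate $B$ *supports* $c\in\mathbb R$ if all routes to $v$ of length less than $\eta$ that avoid $B$ carry $c$ for $\tau$.
5. If exactly one value is supported, move to it. Otherwise *hold* the current state.

---

The values needed in step 3 have arrived, because $N\le(q+1)\eta-1$.

**Remark 1.** Relaying along all paths is classical [15], and testing paths against possible adversary sets appears in [16]. Abstaining until all surviving hypotheses agree is the enumeration method of [12]. The main work here is the second bound of Theorem 2, which exploits (C2).

**Lemma 2.** *Suppose $d_s<\eta\le N$ for some $s$, and let $v$ be a normal follower. For every candidate, the common value in (C1) is $f(\sigma)$. At update $\tau$, agent $v$ either holds or moves to $f(\tau)$. In particular, Algorithm 1 is safe.*

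*Proof.* If $\alpha$ avoids $\mathcal A$, then $y_\sigma(\pi\alpha)=y_\sigma(\pi)$. Routes avoiding $\mathcal A$ carry the true reference. Hence $\mathcal A$ is a candidate and supports $f(\tau)$, which proves the second assertion. The first holds because, by Lemma 1, some route to $v$ avoids $\mathcal A\cup B$. ∎

**Theorem 2.** *Let $\mathcal D$ be admissible, $1\le s\le F+1$, and $d_s<\eta\le N$. In every execution of Algorithm 1, each normal follower holds at most*
$$q\cdot\min\left\{\kappa_s^{\,d_s},\ 8N\,\kappa_s^{\,N/(\eta-d_s)}\right\}$$
*times.*

*Proof.* Write $d,m,\kappa$ for $d_s,m_s,\kappa_s$. Let a normal follower $v$ hold at updates $\tau_1<\dots<\tau_M$, all congruent modulo $q$. It suffices to bound $M$ by the minimum in the statement.

At update $\tau_i$, some candidate $B_i$ supports a value other than $f(\tau_i)$. Since $\tau_i\le\tau_j-q$ for $j>i$, Lemma 2 gives:

- (a) No route to $v$ of length less than $\eta$ that avoids $B_i$ carries $f(\tau_i)$ for $\tau_i$.
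- (b) For $j>i$, every route to $v$ that avoids $B_j$ carries $f(\tau_i)$ for $\tau_i$.

The random $s$-fast route has length at most $d<\eta$, so it avoids at most one $B_i$. Lemma 1 now gives $M\le\kappa^d$.

For the second bound, we compare what different candidates say about the past messages of each agent. Let $H_j$ be the set of agents with a path to $v$ that avoids $B_j$. For $i<j$ and a route $\pi$ ending at $u\in H_j$, put
$$Y_{i,j}(\pi)=y_{\tau_i}(\pi\alpha),$$
where $\alpha$ is such a path from $u$. By (C2), the choice of $\alpha$ does not matter. If $w\notin B_j$ is a parent of $u\in H_j$, then $w\in H_j$ and
$$Y_{i,j}(\pi)=Y_{i,j}(\pi u)\quad\text{for every route $\pi$ to $w$.}\tag{1}$$

For $1\le i\le M+1$, let $J_u^i=\{j: i\le j\le M,\ u\in H_j\}$. For $j,j'\in J_u^i$, write $j\sim_u^i j'$ if $Y_{a,j}(\pi)=Y_{a,j'}(\pi)$ for all $a<i$ and all routes $\pi$ to $u$. Passing from stage $i$ to stage $i+1$ deletes the index $i$, if present, and then splits some equivalence classes. By (1), for a parent $w$ of $u$,
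$$j\sim_u^i j'\ \text{ and }\ w\notin B_j\cup B_{j'}\quad\Longrightarrow\quad j\sim_w^i j'.\tag{2}$$

For each follower $u\in H_j$, fix a set $Q_j(u)\subseteq P_s(u)\setminus B_j$ of size $m$. For each follower $u\in H_i$, let $C_i(u)=\{j>i: j\sim_u^i i\}$.

Form a random set $R\subseteq\{1,\dots,M\}$ by including each index independently with probability $\rho\in(0,1]$. We use two notions.

- An index $i$ is *stable* if $R$ contains an index larger than $i$ and, for every follower $u$, the relations $\sim_u^i$ and $\sim_u^{i+1}$ agree on $R\cap J_u^{i+1}$.
- A pair $(i,u)$, with $u\in H_i$ a follower, is *blocked* if $R\cap C_i(u)\ne\emptyset$ and $Q_j(u)\cap Q_i(u)=\emptyset$ for all $j\in R\cap C_i(u)$.

We establish three statements:

1. The expected number of stable indices is at least $M-NM\rho-1/\rho$.
2. If $i$ is stable, then $(i,u)$ is blocked for at least $\eta-d$ followers $u$.
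3. For each follower $u$, $\displaystyle\sum_{i\in J_u^1}\int_0^1\Pr[(i,u)\text{ is blocked}]\,\frac{d\rho}\rho\le M\ln\kappa$.

*Proof of 1):* Fix a follower $u$. Consider $|R\cap J_u^i|$ minus the number of classes of $\sim_u^i$ that meet $R$. This integer lies between $0$ and $|R|$ and is nonincreasing in $i$. It decreases whenever $\sim_u^i$ and $\sim_u^{i+1}$ disagree on $R\cap J_u^{i+1}$. So at most $N|R|$ indices fail the second condition of stability, and $\mathbb E|R|=M\rho$. The expected number failing the first condition is $\sum_i(1-\rho)^{M-i}\le1/\rho$.

*Proof of 2):* We build a route backward from $v$. We maintain an agent $u$, a path $\alpha$ from $u$ to $v$ that avoids $B_i$, and an index $j\in R$ with $j>i$, such that
$$j\sim_u^i i\quad\text{and}\quad y_{\tau_i}(\pi\alpha)=Y_{i,j}(\pi)\ \text{ for every route $\pi$ to $u$.}\tag{3}$$
At $u=v$, the trivial path and any $j\in R$ with $j>i$ satisfy (3).

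Suppose $u$ is a follower, so that $j\in R\cap C_i(u)$. If $(i,u)$ is not blocked, choose $j'\in R\cap C_i(u)$ and $w\in Q_i(u)\cap Q_{j'}(u)$. The edge $(w,u)$ is then $s$-fast. If $(i,u)$ is blocked, put $j'=j$ and choose a parent $w\notin B_i\cup B_j$, which exists since $u$ has $2F+1$ parents.

In both cases $j\sim_u^i j'$, so stability gives $j\sim_u^{i+1}j'$. Let $\alpha'$ be the edge $(w,u)$ followed by $\alpha$. For every route $\pi$ to $w$,
$$y_{\tau_i}(\pi\alpha')=Y_{i,j}(\pi u)=Y_{i,j'}(\pi u)=Y_{i,j'}(\pi),$$
by (3), the equivalence at stage $i+1$, and (1). Also $j'\sim_w^i i$ by (2). Thus $(w,\alpha',j')$ satisfies (3).

The construction ends at a leader. There, (3) and (b) show that the route $\alpha$ carries $f(\tau_i)$ for $\tau_i$. It avoids $B_i$, so (a) gives $|\alpha|\ge\eta$. At least $\eta-d$ of its edges are not $s$-fast. These edges enter distinct followers $u$, and $(i,u)$ is blocked for each of them.

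*Proof of 3):* Let $\phi(x)=x\ln x$, with $\phi(0)=0$, and let $\psi(a)=\phi(a+1)-\phi(a)$. For integers $a\ge1$, Jensen's inequality gives
$$\psi(a)-\psi(a-1)=\int_{-1}^1\frac{1-|x|}{a+x}\,dx\ge\frac1a.\tag{4}$$
For $C\subseteq J_u^1$ and $w\in P_s(u)$, let $r_w(C)=|\{j\in C:w\in Q_j(u)\}|$. Then $\sum_w r_w(C)=m|C|$. Define
$$\Phi(C)=\frac1m\sum_{w:\,r_w(C)>0}r_w(C)\ln\frac{|C|}{r_w(C)}=\phi(|C|)-\frac1m\sum_w\phi(r_w(C)).$$
There are $\kappa m$ choices of $w$, so Jensen's inequality gives $\Phi(C)\le|C|\ln\kappa$. By the log-sum inequality, splitting $C$ into parts does not increase the sum of their $\Phi$-values. Let $\Psi_i$ be the sum of $\Phi$ over the classes of $\sim_u^i$. Then $\Psi_1\le M\ln\kappa$ and $\Psi_{M+1}=0$, and $\Psi_{i+1}\le\Psi_i$ when $u\notin H_i$.

Suppose $u\in H_i$. Put $n=|C_i(u)|$ and $r_w=r_w(C_i(u))$. Deleting $i$ from its class and then splitting gives
$$\Psi_i-\Psi_{i+1}\ge\frac1m\sum_{w\in Q_i(u)}\big(\psi(n)-\psi(r_w)\big).\tag{5}$$
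Fix $w\in Q_i(u)$. If $(i,u)$ is blocked, then $R$ meets $C_i(u)$ but contains none of its $r_w$ members $j$ with $w\in Q_j(u)$. That event has probability $(1-\rho)^{r_w}-(1-\rho)^n$. By (4),
$$\int_0^1\frac{(1-\rho)^{r_w}-(1-\rho)^n}{\rho}\,d\rho=\sum_{a=r_w+1}^n\frac1a\le\psi(n)-\psi(r_w).$$
Averaging over $w\in Q_i(u)$, applying (5), and summing over $i$ proves 3).

To finish, we may assume $M>N$. By 1) and 2), the expected number of blocked pairs is at least $(\eta-d)(M-NM\rho-1/\rho)$. Integrate this against $d\rho/\rho$ over $[1/M,1/N]$ and apply 3) to all $N$ followers:
$$(\eta-d)\,M\left(\ln\frac MN-2\right)\le NM\ln\kappa.$$
Since $\exp(2)<8$, we obtain $M\le8N\kappa^{N/(\eta-d)}$. ∎

Together, Theorems 1 and 2 give our answer to Problem 1.

**Theorem 3.** *Let $1\le\eta\le N$.*

1. *We have $\mu\ge1$, and $\mu<\infty$ if and only if $\eta>\lceil N/(F+1)\rceil$.*
2. *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, whenever $\eta\ge1+(1+\epsilon)N/(F+1)$,*
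$$\frac N{\eta+2F}-2\ \le\ \log_2\mu\ \le\ C_\epsilon\left(\frac N{\eta+2F}+1\right)+3\log_2N.$$
3. *If $N\to\infty$ with $F=o(\eta)$, $N=o(\eta F)$ and $\eta=o(N/\log N)$, then $\log_2\mu=(1+o(1))N/\eta$.*

*Proof.* Theorem 1 with $k=1$ gives $\mu\ge1$. Taking $k=\lfloor N/(\eta+2F)\rfloor$, when this is positive, gives the lower bounds in 2) and 3). Whenever $\lceil N/s\rceil<\eta$, summing Theorem 2 over the followers and using Lemmas 1 and 2 gives
$$\log_2\mu\le3+3\log_2N+\min\left\{\left\lceil\frac Ns\right\rceil,\ \frac N{\eta-\lceil N/s\rceil}\right\}\log_2\kappa_s.\tag{6}$$

*Proof of 1):* Sufficiency is (6) with $s=F+1$. Necessity is a standard distance argument. Suppose $\eta\le d=\lceil N/(F+1)\rceil$. Split the followers into nonempty sets $Z_1,\dots,Z_d$, all but possibly the last of size $F+1$. Let $Z_0$ consist of $F+1$ normal leaders and $\mathcal A$ of $F$ silent leaders. Leaders have no in-neighbors, and each agent of $Z_j$, $j\ge1$, has in-neighbors $Z_{j-1}\cup\mathcal A$.

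This digraph is admissible. For $v\in Z_d$, the state $x_v(\tau\eta)$ does not depend on $f(\tau)$ or later values. Choosing $f(\tau)=f(\tau-1)\pm1$ different from it makes any protocol miss every update.

*Proof of 2):* Take $s=\lceil(F+1)/(1+\epsilon/2)\rceil$. Then $m_s>(F+1)\epsilon/(2+\epsilon)$, so $\kappa_s\le2+2/\epsilon$. Moreover $\lceil N/s\rceil\le1+2N/F$ and, since $\eta\ge2$,
$$\eta-\lceil N/s\rceil>(\eta-1)\left(1-\frac{1+\epsilon/2}{1+\epsilon}\right)\ge\frac{\epsilon\eta}8.$$
The minimum in (6) is thus at most $1+8N/(\epsilon\max(\eta,2F))$, which gives the upper bound.

*Proof of 3):* The hypotheses imply $F\to\infty$ and $\eta\to\infty$. Take $s=\lceil\sqrt{NF/\eta}\,\rceil$. Then $s=o(F)$, so $\kappa_s\to2$. Also $\lceil N/s\rceil=o(\eta)$ and $\log N=o(N/\eta)$. Now apply (6). ∎

In the range of part 2), with $\epsilon$ fixed, $\mu$ is therefore polynomially bounded in $N$ exactly when $\eta+F=\Omega(N/\log N)$.

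Our last result shows that safety is what causes the exponential cost. It applies the halving method [17], with the interleaving of [18] for delayed feedback.

**Theorem 4.** *Let $\mathcal D$ be admissible and $d_{F+1}<\eta\le N$. The first inequality holds whenever $\eta>\lceil N/(F+1)\rceil$. Then some protocol, not necessarily safe, misses at most $N^2\log_2(F+1)$ updates in every execution.*

*Proof.* Relay as in Algorithm 1. By Lemma 2, at update $\tau$ a normal follower $v$ knows $f(\sigma)$ for $1\le\sigma\le\tau-q$. Weight each route by its probability of being the random $(F+1)$-fast route to $v$. Routes of positive weight have length less than $\eta$.

A route *survives* at $\tau$ if it carried the true value for all earlier updates congruent to $\tau$ modulo $q$. Let $v$ move to a value carried by the greatest total weight of surviving routes.

Each wrong move at least halves the surviving weight in its residue class. Routes avoiding $\mathcal A$ always survive, so this weight stays at least $(F+1)^{-d_{F+1}}$ by Lemma 1. Hence $v$ errs at most $q\,d_{F+1}\log_2(F+1)\le N\log_2(F+1)$ times. Summing over the followers completes the proof. ∎

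**Remark 2.** Suppose, as in [2, Theorem 2], that followers move at most $u_M$ per update and the reference moves at most $u_M-\gamma$, where $0<\gamma<u_M$. Theorem 1 still applies, since $\delta$ is arbitrary. Algorithm 1 stays safe when its moves are saturated, and its holds do not change. A hold raises a follower's error by at most $u_M-\gamma$. Any other update lowers it by at least $\gamma$ or leaves it at zero. A follower that holds $h$ times therefore has nonzero error at no more than $(e(0)+hu_M)/\gamma$ updates.

## V. Examples

The simulations in [2] use $F=2$, five leaders, nine followers and $\eta=10$. Theorem 1 with $k=1$ gives an admissible digraph of the same size on which no protocol keeps the error nonincreasing at $\eta=9$.

For a larger network, take $N=20000$ and $F=100$. The guarantee of [2] requires $\eta\ge20001$. By Theorem 3, eventual exact tracking is possible on every admissible digraph already at $\eta=200$. At that rate, however, Theorem 1 applies with $k=50$, and a safe protocol can be forced to miss more than $10^{15}$ consecutive updates. The protocol of Theorem 4 misses fewer than $3\cdot10^9$.

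The separation also occurs for $F=1$. Take $\eta=k+1$ and $N=k^2+2k-1$ in Theorem 1, and number the agents in the order $X_1,\ell,W_1,X_2,W_2,\dots,v$. An edge leaving a wire agent comes from its recipient's largest parent, so it is not $2$-fast. A route contains one leader and at most one agent of each of $X_2,\dots,X_k$, so $d_2\le k<\eta$. On this digraph, safe eventual tracking is possible but costs $2^{\Omega(\sqrt N)}$ misses, while $N^2$ suffice without safety.

## VI. Conclusion

With one update of look-ahead, the rate $\eta>N$ of [2] is optimal in the worst case if the error must never increase. If finitely many misses are allowed and the digraph is known, the rate can fall to $\lceil N/(F+1)\rceil+1$. Away from that threshold, the best deterministic safe protocols miss $2^{\Theta(N/(\eta+F))}$ updates in the worst case, up to polynomial factors. We have not determined the exponent at the threshold itself or for undirected graphs, nor whether the upper bounds can be attained with short messages and only local knowledge of the network.
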